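\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ReLU in Place of Momentum:\\ Accelerated Training of Wide Neural Networks on Every Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU activation is known to improve the condition number of the neural tangent kernel (NTK). That number still diverges when two inputs approach each other, so it cannot say how much training time the nonlinearity saves in the worst case. We determine this saving for wide networks with all layers trained, normalized inputs and a first-layer bias. For labels from a smooth teacher, plain gradient descent on a ReLU network has loss $O(\tau^{-2})$ at normalized time $\tau$, with a constant that does not depend on the number of inputs, their dimension or their positions. For a linear network the worst-case loss is $\Theta(\tau^{-1})$, and smooth activations do no better. Thus ReLU supplies the change of exponent usually obtained from momentum. No activation improves on the exponent $2$. Depth gives a further linear speed-up: for a teacher of frequency $\omega\gtrsim L$, the worst-case loss at depth $L$ is $\min\{1,\omega^2/(L\tau)^2\}$ up to absolute constants. The upper bounds come from one inequality, which bounds the coefficients of the NTK interpolant on every finite set of inputs.
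\end{abstract}

\section{Introduction}

Liu, Bi, Hui and Liu \cite{source} compared a wide ReLU network with the same network stripped of its activations. They found that ReLU widens the angle between the model gradients of similar inputs, that it lowers the NTK condition number, and that depth strengthens both effects. They proposed this as a source of acceleration: momentum improves the dependence of a convergence rate on the condition number, whereas the nonlinearity changes the condition number itself.

How large is this acceleration? The comparison of condition numbers in \cite{source} is qualitative, and it is proved when only the first layer is trained or when there are two samples. There is also an obstacle that no estimate of the condition number can remove. A single pair of nearby inputs makes that number arbitrarily large, with or without ReLU, and the resulting convergence bound is then empty.

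In this paper, we find the worst case of the training loss over all datasets. Let $\tau=\eta t/n$, where $t$ is the number of steps, $n$ the number of samples and $\eta\le1$ the normalized step size. For single-sample stochastic gradient descent (SGD) with $\eta=1$, this is the number of epochs. Take labels from a random linear teacher, so that a linear network can fit them and expressivity plays no role. We obtain the following rates.
\begin{center}
\begin{tabular}{llc}
\toprule
Activation (any fixed depth) & Worst-case loss & Theorem\\
\midrule
none & $\Theta(\tau^{-1})$ & \ref{thm:baseline}\\
smooth (tanh, GeLU, ReLU$^2$) & $\Omega(\tau^{-1})$ & \ref{thm:baseline}\\
ReLU & $O(\tau^{-2})$ & \ref{thm:rate}\\
arbitrary & $\Omega(\tau^{-2})$ & \ref{thm:optimal}\\
\bottomrule
\end{tabular}
\end{center}

Two inputs already suggest these exponents. At distance $\theta$, their labels differ by about $\theta$. The NTK eigenvalue that fits the difference is of order $\theta^2$ for a linear network and of order $\theta$ for a ReLU network. So with ReLU, the ratio of label difference to eigenvalue stays bounded. Our main inequality shows that this holds for any configuration of any number of inputs. If $K$ is the normalized NTK matrix and $y$ comes from a smooth teacher, then \emph{every entry of $K^{-1}y$ is bounded in mean square by a constant that does not depend on the dataset}, however close $K$ is to singular.

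\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We bound the columns of $K^{-1}$, tested against functions of bounded degree, with one absolute constant for all depths, dimensions and datasets (Theorem \ref{thm:main}).
\item We deduce the rate $\tau^{-2}$ for gradient descent and SGD. Linear and smooth networks do not attain it, and no activation exceeds it.
\item We prove that depth $L$ divides the worst-case training time for a high-frequency teacher by $L$, up to absolute constants (Theorem \ref{thm:depth}). A pointwise bound on the test error is unaffected by this speed-up (Corollary \ref{cor:test}).
\end{itemize}

Section \ref{sec:setup} fixes the setting and treats networks without ReLU. Section \ref{sec:sep} states the main inequality, and Section \ref{sec:opt} applies it to training. The proofs are in the appendices.

\subsection{Related work}

Linear convergence of wide networks is usually proved from the smallest NTK eigenvalue or the minimum distance between inputs \cite{du,als,zougu,lzb}. The effect of depth on the spectrum is studied in \cite{aak,xiao,terjek,source}. These results give no rate that is uniform over datasets.

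Arora et al.\ \cite{arorafine} bound $y^TK^{-1}y$ for polynomial teachers on arbitrary inputs. Bounds of this kind give a loss inversely proportional to time, which to our knowledge is the best exponent previously known uniformly over datasets. Marreddy and Liu \cite{marreddy} use alignment between labels and the NTK to tighten the classical convergence bound. Faster power laws are known for regular input distributions \cite{velikanov}, or when a source condition is assumed \cite{berthier,varre}. The passage from a source condition to a rate is classical \cite{engl}. Our contribution is to prove the source condition on every dataset.

Power series of the NTK are studied in \cite{chenxu,murray}. We take the use of singularity analysis from Chen and Xu \cite{chenxu} and make the estimate uniform in depth.

The closest mathematical relatives lie outside learning theory. Schaback \cite{schaback} doubles the order of kernel interpolation for targets that satisfy additional smoothness and boundary conditions. Mayboroda and Maz'ya \cite{mm} bound derivatives of polyharmonic functions in arbitrary domains. Their theorem includes bounded gradients for the operator whose fundamental solution is $\|x\|$ in a fixed odd dimension, and this is the singularity of the ReLU NTK. The idea of testing an equation against a weighted copy of its solution comes from that line of work. Our kernels do not come from differential operators, and our constants are dimension-free. We obtain the required positivity from the Schur product theorem.

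\section{Setup and Preliminaries}\label{sec:setup}

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_L$ may depend on $L$. We write $A\asymp B$ when $cB\le A\le CB$. A \emph{profile} is a power series $F(\rho)=\sum_{j\ge0}F_j\rho^j$ with $F_j\ge0$ and $F(1)=1$.

\paragraph{Network and data.} We use the network of \cite{source}, with $L\ge1$ hidden layers of width $m$:
\[
\alpha^{(0)}=x,\qquad \alpha^{(l)}=\sqrt{2/m}\;\sigma\big(W^{(l)}\alpha^{(l-1)}\big),\qquad f=W^{(L+1)}\alpha^{(L)}.
\]
Here $\sigma(z)=\max\{0,z\}$, and all weights start as independent $\mathcal N(0,1)$ variables. The linear network has $\sigma(z)=z$ and the factor $\sqrt{1/m}$.

A \emph{dataset} is a list of distinct unit vectors $u_1,\dots,u_n\in\R^d$, for any $n$ and $d$. The network receives $x_i=(u_i,1)/\sqrt2$. The constant coordinate acts as a first-layer bias, as in \cite{als,zougu}. We make no other assumption on the inputs.

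\paragraph{Neural tangent kernel.} Put $g(\theta)=\arccos\big(((\pi-\theta)\cos\theta+\sin\theta)/\pi\big)$. For $\rho=\ip{u}{u'}$, let $\theta_0=\arccos\frac{1+\rho}2$ and $\theta_{l+1}=g(\theta_l)$. As $m\to\infty$, the NTK converges to $(L+1)k_L(\rho)$ \cite{jacot,aroraexact,source}, where
\begin{equation}\label{eq:k}
k_L(\rho)=\frac1{L+1}\sum_{l=0}^L\cos\theta_l\prod_{l'=l}^{L-1}\Big(1-\frac{\theta_{l'}}\pi\Big)=:\sum_{j\ge0}a_j\rho^j.
\end{equation}
The initial output converges to a centered Gaussian field with covariance $\Sigma_L(\rho)=\cos\theta_L$. Both $k_L$ and $\Sigma_L$ are profiles. Other activations give other profiles $k$ for the normalized NTK \cite{daniely}. The linear network gives $k(\rho)=(1+\rho)/2$. We write $K$ for the matrix with entries $k(\ip{u_i}{u_{i'}})$.

\paragraph{Labels.} The labels are $y_i=f^*(u_i)$ for a possibly random teacher $f^*$ that is independent of the network.
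\begin{definition}
Let $s$ be a profile, and let $S$ have entries $s(\ip{u_i}{u_{i'}})$. A teacher has \emph{type $s$} if $\E\,yy^T\preceq S$ on every dataset. It is \emph{$B$-smooth} if it has a type with $s_j\le B(j+1)^{-5/2}$ for all $j$.
\end{definition}
The \emph{random linear teacher} $\ip{w^*}{u}$, with $w^*\sim\mathcal N(0,I)$, has covariance $s(\rho)=\rho$. By Cauchy--Schwarz, a fixed function $\sum_j\ip{A_j}{u^{\otimes j}}$ has type $s$ whenever $\sum_j\|A_j\|^2/s_j\le1$. Infinitely wide random ReLU networks of any fixed depth are also smooth, by Lemma \ref{lem:coef} below.

To study depth we need a rougher example. For an integer $\omega\ge1$, the \emph{teacher of frequency $\omega$} is the centered Gaussian field with covariance
\[
s(\rho)=\omega^{-2}\sum_{\omega^2\le j<2\omega^2}\rho^j.
\]
It has unit variance and varies on the length scale $1/\omega$.

\paragraph{Training.} Let $r_t\in\R^n$ be the vector of outputs minus labels after $t$ steps, and let $\Loss_t=\|r_t\|^2/n$. We train all layers on $\Loss/2$ with step size $\eta/(L+1)$, where $0<\eta\le1$. For other activations we divide $\eta$ by the diagonal value of their NTK. Except in Corollary \ref{cor:finite}, we work at infinite width, where gradient descent becomes
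\begin{equation}\label{eq:gd}
r_t=(I-\eta K/n)^t\,r_0.
\end{equation}
Single-sample SGD becomes $r_{t+1}=r_t-\eta\,r_{t,i}Ke_i$, with $i$ drawn uniformly and independently at each step. Throughout, $\tau=\eta t/n$.

\subsection{Without ReLU: the baseline}

\begin{theorem}\label{thm:baseline}
Consider gradient descent with the random linear teacher.
\begin{enumerate}[label=(\alph*)]
\item For a linear network of any depth, $\E\Loss_t\le1/\tau$ on every dataset.
\item Suppose that $1-k(\rho)\le A(1-\rho)$ on $[0,1]$ for some $A\ge1$. For every $n\ge2$ and $\tau\ge1$, there is a dataset of size $n$ with $\E\Loss_t\ge1/(24A\tau)$.
\end{enumerate}
\end{theorem}

Part (b) covers linear networks. It also covers networks of fixed depth whose activation has a Lipschitz derivative, since every factor in their NTK recursion is then Lipschitz at $\rho=1$. Tuning the step size does not help the linear network: $\lambda_{\max}(K)\ge n/2$, so stability requires $\eta\le4$.

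\section{Better separation from a whole dataset}\label{sec:sep}

The kink of ReLU puts a square-root singularity into $k_L$ at $\rho=1$. Write
\[
\sqrt{1-\rho}=1-\sum_{j\ge1}b_j\rho^j,\qquad b_j\asymp j^{-3/2},\qquad b_j-b_{j+1}=\frac{3b_j}{2(j+1)}.
\]
The next lemma contains all that we need about the kernels.

\begin{lemma}\label{lem:coef}
Let $L\ge1$ and $\beta=L/(2\pi)$.
\begin{enumerate}[label=(\alph*)]
\item Every $a_j$ is positive, $a_0\ge c$, and $1-k_L(\rho)\le CL\sqrt{1-\rho}$ on $[-1,1]$.
\item For $j\ge1$, we have $|a_j-\beta b_j|\le CL^3j^{-5/2}$.
\item The $j$-th coefficient of $\Sigma_L$ is at most $C\bar a_j$, where $\bar a_0=a_0$ and $\bar a_j=a_j\min\{1,L^2/j\}$.
\end{enumerate}
\end{lemma}

Polynomials separate points, so (a) implies that $K$ is invertible. The columns of $K^{-1}$ can be arbitrarily long. Our main result is that their moments are bounded nonetheless.

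\begin{theorem}[Main inequality]\label{thm:main}
Consider a ReLU network of any depth $L$ and any dataset. For every column $\nu$ of $K^{-1}$ and every integer $J\ge1$,
\begin{equation}\label{eq:main}
\sum_{j<J}a_j\Big\|\sum_{i=1}^n\nu_i\,u_i^{\otimes j}\Big\|^2\le C\Big(1+\frac{\sqrt J}{L}\Big).
\end{equation}
\end{theorem}

The proof isolates a high-degree part $H$ of the kernel for which $1-H$ is a Euclidean distance between suitably embedded inputs. The law of cosines then relates $H$ to its entrywise square, and that square is positive semidefinite. This gives a positive term when we test the equation $K\nu=e_i$ against a weighted copy of $\nu$. The low-degree part of the kernel is treated as a perturbation.

\begin{corollary}[Bounded interpolation coefficients]\label{cor:source}
For a ReLU network of depth $L$, on every dataset and for every $i$,
\[
\E\,(K^{-1}r_0)_i^2\le\Gamma.
\]
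Here $\Gamma=C_LB$ for a $B$-smooth teacher. For the teacher of frequency $\omega\ge C_0L$, where $C_0$ is an absolute constant, $\Gamma=C\omega^2/L^2$.
\end{corollary}
From now on $\Gamma$ denotes this bound, enlarged if necessary so that $\Gamma\ge1$.

\paragraph{From pairs to spans.} The better separation of \cite{source} concerns two inputs. Theorem \ref{thm:main} gives a version for arbitrarily many. For an input $x=(u,1)/\sqrt2$, let $\Theta(u)$ be its angle to the span of $x_1,\dots,x_n$. Let $\Phi(u)$ be the angle from its model gradient to the span of their model gradients. That is,
\[
\sin^2\Phi(u)=1-k_u^TK^{-1}k_u,\qquad (k_u)_i=k_L(\ip u{u_i}).
\]
For a linear network the two angles are equal.

\begin{corollary}\label{cor:angle}
For a ReLU network, $\sin\Theta(u)\le C_L\sin^2\Phi(u)$ on every dataset and for every unit vector $u$.
\end{corollary}

\section{Optimization acceleration}\label{sec:opt}

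\begin{theorem}[Acceleration on every dataset]\label{thm:rate}
Consider a ReLU network, a teacher as in Corollary \ref{cor:source}, any dataset, and $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Gradient descent satisfies $\E\Loss_t\le\Gamma/\tau^2$.
\item Single-sample SGD satisfies $\E\Loss_{\hat t}\le3\Gamma/\tau^2$, where $\hat t\in\{0,\dots,t-1\}$ is drawn with probability proportional to $\hat t+1$.
\item There are $t$ step sizes, depending only on $t$, with which gradient descent satisfies $\E\Loss_t\le\Gamma n^2/t^4$.
\end{enumerate}
\end{theorem}

For the random linear teacher, SGD on a ReLU network therefore reaches loss $\epsilon$ in $O(\epsilon^{-1/2})$ epochs. A linear network needs $\Omega(\epsilon^{-1})$ epochs in the worst case. The exponent $1/2$ is the one that momentum methods guarantee for the linear model \cite{nesterov,katyusha}. Part (c) shows that the gain from ReLU combines with the classical polynomial acceleration.

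\paragraph{The effect of depth.} One hidden layer is enough to change the exponent. Further layers help when the labels vary rapidly.

\begin{theorem}\label{thm:depth}
Consider gradient descent on a ReLU network of depth $L$, with the teacher of frequency $\omega\ge C_0L$. For all $n\ge2$ and $\tau\ge1$,
\[
\sup_{\text{datasets of size }n}\E\Loss_t\;\asymp\;\min\Big\{1,\frac{\omega^2}{L^2\tau^2}\Big\}.
\]
\end{theorem}

So for small $\epsilon$, the worst-case time to reach loss $\epsilon$ is $\tau\asymp\omega/(L\sqrt\epsilon)$.

\paragraph{ReLU is optimal.} One might hope to gain more from an activation rougher than ReLU, since it separates close pairs further. Clusters of three inputs rule this out.

\begin{theorem}\label{thm:optimal}
Let $k$ be any profile with $k(0)<1$, and take the random linear teacher. For all $n\ge6$ and $\tau\ge1/(1-k(0))$, there is a dataset of size $n$ on which gradient descent has $\E\Loss_t\ge c/\tau^2$.
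\end{theorem}

\begin{remark}
Our lower bounds also hold for SGD, at every step up to $t$. Indeed, the mean of the SGD residual over the sampling obeys \eqref{eq:gd}, and the norm of that mean decreases with time. Jensen's inequality does the rest.
\end{remark}

\paragraph{Finite width.} The accelerated rate holds for finite networks at a width that does not depend on how close the inputs are.

\begin{corollary}\label{cor:finite}
For all $L,n,T$ and $\delta\in(0,1)$ there is $m_0=m_0(L,n,T,\delta)$ with the following property. Take any width $m\ge m_0$, any dataset of size $n$ and any teacher as in Corollary \ref{cor:source}. With probability at least $1-\delta$, gradient descent on the finite network satisfies $\Loss_t\le\Gamma/(\delta\tau^2)$ for all $1\le t\le T$.
\end{corollary}

\paragraph{Optimization and generalization.} Liu et al.\ \cite{source} point out that better separation can harm prediction. The standard error bound for kernel interpolation reflects this concern. It is proportional to $\sin\Phi(u)$, which is of order $\sqrt{L\|u-u_i\|}$ near an isolated sample $u_i$. Our inequality replaces $\sin\Phi$ by its square.

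\begin{corollary}\label{cor:test}
Let $f_0$ be the initial network, and let $f_\infty(u)=f_0(u)-k_u^TK^{-1}r_0$ be the fully trained one. On every dataset and at every unit vector $u$,
\[
\big(\E\,|f_\infty(u)-f^*(u)|^2\big)^{1/2}\le\sqrt\Gamma\,\sin^2\Phi(u)\le CL\sqrt\Gamma\,\min_i\|u-u_i\|.
\]
\end{corollary}

For the teacher of frequency $\omega$, the right side is at most $C\omega\min_i\|u-u_i\|$. This is the guarantee of the nearest neighbor rule, and it does not involve $L$. Up to depth $\omega/C_0$, each doubling of the depth halves the order of the worst-case training time and leaves this guarantee intact.

\section{Conclusion and discussions}

We have determined the worst-case gain that ReLU brings to the training of wide networks. It changes the rate from $\tau^{-1}$ to $\tau^{-2}$, which is the best possible, and depth adds a linear speed-up for rough labels.

The results compare worst cases. On a particular dataset the loss eventually decays exponentially, and a linear network may be the faster one. Our analysis is limited to the square loss and the NTK regime. We use the first-layer bias to remove a second singularity of the kernel at antipodal inputs, and we have not proved the inequality without it. For a fixed smooth teacher, we do not know whether the constant $C_L$ can be taken independent of depth.

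\appendix

\section{Proof of the main inequality}

\subsection{Preliminary results}

For $\mu\in\R^n$, let $T_j(\mu)=\sum_i\mu_iu_i^{\otimes j}$. In particular $T_0(\mu)=\sum_i\mu_i$. For a power series $F$ with absolutely summable coefficients, define
\[
\ip\mu\xi_F=\sum_{i,i'}\mu_i\xi_{i'}F(\ip{u_i}{u_{i'}})=\sum_jF_j\ip{T_j(\mu)}{T_j(\xi)}.
\]
If all $F_j\ge0$, this form is positive semidefinite, and $\|\cdot\|_F$ denotes its seminorm.

It suffices to treat the first column of $K^{-1}$. Put $e=e_1$ and $p_i=\ip{u_i}{u_1}$. Functions of $p$ and products of vectors in $\R^n$ are taken entrywise. For an integer $J\ge2$, define
\[
Z=\sum_{j\ge J}b_j\asymp J^{-1/2},\qquad H(\rho)=\frac1Z\sum_{j\ge J}b_j\rho^j,\qquad Q=1-(1-H)^2,\qquad \psi=1-H(p).
\]
Note that $\psi_i\ge0$ and $\psi_1=0$. The next three lemmas are proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:HQ}
Both $H$ and $Q$ are profiles, and their coefficients vanish for $j<J$. For $j\ge J$,
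\[
H_j\asymp J^{1/2}j^{-3/2},\qquad Q_j\asymp J^{3/2}j^{-5/2},\qquad Q_j\le2H_j.
\]
\end{lemma}

\begin{lemma}[Positivity]\label{lem:pos}
Let $T_0(\xi)=0$, $z\in\R$ and $\mu=\psi\xi-ze$. Then $\ip e\xi_H=-z-T_0(\mu)$, and
\[
\ip\mu\xi_H\ge\tfrac14\|\xi\|_Q^2+\tfrac12z^2-\tfrac12T_0(\mu)^2.
\]
\end{lemma}

\begin{lemma}[Localization]\label{lem:loc}
Let $F\in\{H,Q\}$, $\mu\in\R^n$ and $\chi=F(p)\mu$. For $0\le j<J$,
\[
\big\|T_j\big(\chi-T_0(\chi)e\big)\big\|^2\le C\,\frac jJ\,\|\mu\|_F^2.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Write $k=k_L$ and $\nu=K^{-1}e$. By Lemma \ref{lem:coef}(b), there is an integer $J_0\ge2$ with $J_0\asymp L^2$ such that
\begin{equation}\label{eq:J0}
|a_j-\beta b_j|\le\tfrac12\beta b_j\qquad(j\ge J_0).
\end{equation}
The left side of \eqref{eq:main} increases with $J$, so we may assume $J\ge J_0$.

\paragraph{Step 1: splitting the kernel.} Write
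\[
k=P+wH+E,\qquad P(\rho)=\sum_{j<J}a_j\rho^j,\qquad w=\beta Z\asymp L/\sqrt J.
\]
Thus $E_j=a_j-\beta b_j$ for $j\ge J$, and $E_j=0$ otherwise. Our goal is $\|\nu\|_P^2\le C/w$. We have
\begin{equation}\label{eq:split}
wH_j\le2a_j,\qquad w\le2,\qquad |E_j|\le CwQ_j,\qquad \sum_{j<J}a_j\frac jJ\le Cw.
\end{equation}
The first bound follows from \eqref{eq:J0}, and summing it gives the second. The third holds because $wQ_j\asymp LJj^{-5/2}$ and $J\ge cL^2$. For the fourth, $\sum_{j<J}ja_j\le J_0+C\beta\sqrt J\le CL\sqrt J$.

\paragraph{Step 2: the test vector.} Let $\varepsilon\in(0,1)$ be a constant to be chosen. Until it is chosen, $C$ does not depend on it. Set $\xi_i=\nu_i/(\varepsilon+\psi_i)$ for $i\ge2$, and choose $\xi_1$ so that $T_0(\xi)=0$. Define
\[
z=\ip e{\psi\xi}_k,\qquad \mu=\psi\xi-ze,\qquad N=\|\mu\|_k,\qquad X=\sqrt w\,\|\xi\|_Q.
\]
Since $\|e\|_k=1$, we have $\ip e\mu_k=0$. Comparing the entries with $i\ge2$ shows that, for some scalar $\gamma$,
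\begin{equation}\label{eq:nu}
\nu=\mu+\varepsilon\xi+\gamma e.
\end{equation}
The equation $K\nu=e$ gives $\ip\mu\nu_k=\mu_1=-z$. Hence
\begin{equation}\label{eq:test}
N^2+\varepsilon\ip\mu\xi_k=-z.
\end{equation}
By \eqref{eq:split}, Lemma \ref{lem:HQ} and $a_0\ge c$, we also have
\begin{equation}\label{eq:mu}
w\|\mu\|_Q^2\le2w\|\mu\|_H^2\le4N^2,\qquad |T_0(\mu)|\le CN.
\end{equation}

\paragraph{Step 3: the low degrees.} Let $\chi=\xi-\mu=H(p)\xi+ze$. Since $Q(p)=H(p)+H(p)\psi$ and $H(p)e=e$,
\[
\chi=Q(p)\xi-H(p)\mu.
\]
Apply Lemma \ref{lem:loc} to both terms, and then use \eqref{eq:split} and \eqref{eq:mu}. This gives
\[
\|\chi-T_0(\chi)e\|_P^2\le Cw\big(\|\xi\|_Q^2+\|\mu\|_H^2\big)\le C(X^2+N^2).
\]
Now $\xi=\mu+\chi$ and $T_0(\chi)=-T_0(\mu)$. Also $\|\mu\|_P\le N$ and $\|e\|_P\le1$. Therefore
\begin{equation}\label{eq:low}
\|\xi\|_P\le C(N+X).
\end{equation}

\paragraph{Step 4: closing the estimate.} By \eqref{eq:split}, \eqref{eq:mu}, \eqref{eq:low} and Lemma \ref{lem:pos},
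\begin{gather*}
|\ip\mu\xi_P|\le CN(N+X),\qquad |\ip\mu\xi_E|\le Cw\|\mu\|_Q\|\xi\|_Q\le CNX,\\
w\ip\mu\xi_H\ge\tfrac14X^2+\tfrac12wz^2-CN^2.
\end{gather*}
Add these and use $CNX\le X^2/8+2C^2N^2$. We get $\ip\mu\xi_k\ge\frac18X^2+\frac12wz^2-C_1N^2$ for an absolute constant $C_1\ge1$. Choose $\varepsilon=1/(2C_1)$. Then \eqref{eq:test} yields
\[
\tfrac12N^2+\tfrac\varepsilon8X^2+\tfrac\varepsilon2wz^2\le|z|.
\]
It follows that $|z|\le C/w$, and then that $N^2+X^2\le C/w$.

It remains to bound $\gamma$. Pairing \eqref{eq:nu} with $e$ gives $1=\varepsilon\ip e\xi_k+\gamma$. By Lemma \ref{lem:pos} and the bounds above,
\[
|\ip e\xi_k|\le\|\xi\|_P+w\big(|z|+|T_0(\mu)|\big)+Cw\|\xi\|_Q\le C/\sqrt w,
\]
where we used $w\le2$. So $|\gamma|\le C/\sqrt w$. Finally, \eqref{eq:nu} and \eqref{eq:low} give $\|\nu\|_P\le N+\|\xi\|_P+|\gamma|\le C/\sqrt w$. \qed

\section{Proofs of the consequences for ReLU networks}

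\subsection{Proof of Corollary \ref{cor:source}}

Let $\nu$ be the $i$-th column of $K^{-1}$, and let the teacher have type $s$. The initial output is centered and independent of the teacher, so
\[
\E(K^{-1}r_0)_i^2\le\|\nu\|_{\Sigma_L}^2+\|\nu\|_s^2.
\]
Apply Theorem \ref{thm:main} to the range $j<L^2$ and to each range $2^hL^2\le j<2^{h+1}L^2$ with $h\ge0$. This gives
\begin{equation}\label{eq:abar}
\sum_j\bar a_j\|T_j(\nu)\|^2\le C+C\sum_{h\ge0}2^{-h}2^{h/2}\le C.
\end{equation}
Hence $\|\nu\|_{\Sigma_L}^2\le C$ by Lemma \ref{lem:coef}(c). Parts (a) and (b) of that lemma give $(j+1)^{-5/2}\le C_L\bar a_j$. So $\|\nu\|_s^2\le C_LB$ for a $B$-smooth teacher. Here $B\ge c$, because $s(1)=1$.

For the teacher of frequency $\omega$, choose $C_0\ge1$ with $C_0^2L^2\ge J_0$. By \eqref{eq:J0}, $a_j\ge cL\omega^{-3}$ for $\omega^2\le j<2\omega^2$. Thus $s_j\le C(\omega/L)a_j$. Theorem \ref{thm:main} with $J=2\omega^2$ gives $\|\nu\|_s^2\le C\omega^2/L^2$. \qed

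\subsection{Proof of Corollaries \ref{cor:angle} and \ref{cor:test}}

Both are trivial if $u$ is in the dataset. Otherwise add $u$ to the dataset as its first point, and put $v=K^{-1}k_u$. By block inversion, the first column of the enlarged inverse is
\[
\nu=(1,-v)/\sin^2\Phi(u).
\]
By \eqref{eq:abar}, $T_0(\nu)^2+\|T_1(\nu)\|^2\le C_L$. Therefore $\sin\Theta(u)\le\|x-\sum_iv_ix_i\|\le C_L\sin^2\Phi(u)$.

Next, $f_\infty(u)-f^*(u)=\sin^2\Phi(u)\,\nu^Tr_0^+$, where $r_0^+$ is the initial residual on the enlarged dataset. Corollary \ref{cor:source} gives the first inequality of Corollary \ref{cor:test}. For the second, Lemma \ref{lem:coef}(a) shows that for every $i$,
\[
\sin^2\Phi(u)\le1-k_L(\ip u{u_i})^2\le CL\|u-u_i\|.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:rate}}

The spectrum of $K$ lies in $(0,n]$. For any polynomial $\pi$, Corollary \ref{cor:source} gives
\begin{equation}\label{eq:poly}
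\tfrac1n\E\|\pi(K)r_0\|^2\le\Gamma\max_{0\le\lambda\le n}\lambda^2\pi(\lambda)^2.
\end{equation}

\emph{(a)} We have $\lambda(1-\eta\lambda/n)^t\le\lambda\exp(-\tau\lambda)\le1/(2\tau)$.

\emph{(b)} Put $v_t=K^{-1}r_t$, so that $v_{t+1}=v_t-\eta r_{t,i}e_i$. Let
\[
U_t=\tfrac1n\E\|v_t\|^2,\qquad V_t=\tfrac1n\E\,v_t^TKv_t.
\]
Since $K_{ii}=1$, expanding the squares gives
\[
U_{t+1}=U_t-\frac{2\eta}nV_t+\frac{\eta^2}n\E\Loss_t,\qquad V_{t+1}=V_t-\frac{\eta(2-\eta)}n\E\Loss_t.
\]
As $\eta\le1$, these imply
\[
\sum_{t\ge0}V_t\le\frac n{2\eta}(U_0+V_0),\qquad \sum_{t'\ge t}\E\Loss_{t'}\le\frac n\eta V_t.
\]
We have $U_0\le\Gamma$ and $\E\Loss_0\le2$, so $V_0\le(U_0+\E\Loss_0)/2\le2\Gamma$. Summing the second bound over $t$ gives
\[
\sum_{t'\ge0}(t'+1)\,\E\Loss_{t'}\le\frac{3\Gamma n^2}{2\eta^2}.
\]
Keep the terms with $t'<t$ and divide by $t(t+1)/2$.

\emph{(c)} Write $\lambda=n\sin^2\varphi$, and take the Fej\'er polynomial
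\[
\pi(\lambda)=\frac{\sin^2((t+1)\varphi)}{(t+1)^2\sin^2\varphi}.
\]
It has degree $t$ in $\lambda$, satisfies $\pi(0)=1$, and has all its roots $\lambda_1,\dots,\lambda_t$ in $(0,n]$. The step sizes $\eta_h=n/\lambda_h$ depend only on $t$, and they give $r_t=\pi(K)r_0$. Since $\lambda\pi(\lambda)\le n/(t+1)^2$, the claim follows from \eqref{eq:poly}. \qed

\subsection{Proof of Corollary \ref{cor:finite}}

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform over datasets of size $n$ in all dimensions. We use two published facts about ReLU networks of fixed depth at initialization. The NTK converges in probability to $(L+1)k_L$ \cite[Theorem 3.1]{aroraexact}. The inner products of the last hidden layer converge in probability to $\Sigma_L$ \cite{daniely}. In both, the width needed for a given accuracy and confidence is the same for all pairs of unit inputs.

Given the hidden layers, the initial output vector is Gaussian. Its covariance is the Gram matrix of the last hidden layer. The matrix square root is uniformly continuous, so we can couple $r_0$ with its infinite-width version $r_0^\infty$ so that $\|r_0-r_0^\infty\|=o(1)$ in probability.

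Next we check that the gradients are stable. With probability $1-o(1)$, we have $\|W^{(l)}\|\le3\sqrt m$ for $l\ge2$, and the following hold at every hidden layer and training input:
\begin{itemize}[leftmargin=*]
\item $1/2\le\|\alpha^{(l)}\|\le2$;
\item at most $Cm^{2/3}$ preactivations lie in $[-m^{-1/3},m^{-1/3}]$;
\item all entries of $\partial f/\partial\alpha^{(l)}$ have magnitude at most $\log m$.
\end{itemize}
The first two follow from the conditional Gaussian law of each layer. For the third, write $\partial f/\partial\alpha^{(l)}=(W^{(l+1)})^Tv$, where $\|v\|=O(1)$. The vector $v$ depends on $W^{(l+1)}$ only through $W^{(l+1)}\alpha^{(l)}$. So the component of $\partial f/\partial\alpha^{(l)}$ orthogonal to $\alpha^{(l)}$ is conditionally Gaussian, with covariance at most $\|v\|^2I$. By homogeneity, the parallel component has length $|f|/\|\alpha^{(l)}\|$, which is bounded in probability.

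Fix $R$. On this event, a change of norm at most $R$ in the weights moves each preactivation vector by $O(1)$, and each $\alpha^{(l)}$ by $O(m^{-1/2})$. It therefore changes $O(m^{2/3})$ activation signs. Induction from the last layer shows that each model gradient moves by $O(m^{-1/6}\log m)$.

Inside this ball, integrating along a step gives $r_{t+1}=(I-\eta K/n+o(1))r_t$, and the step has length $O(\|r_t\|)$. Since $\E\|r_0^\infty\|^2\le2n$, we can choose $R=R(L,n,T,\delta)$ so that, with probability at least $1-\delta/4-o(1)$, the first $T$ steps stay in the ball. On that event, $\max_{t\le T}\|r_t-r_t^\infty\|=o(1)$.

By Markov's inequality, $\|K^{-1}r_0^\infty\|^2\le2n\Gamma/\delta$ with probability at least $1-\delta/2$. The proof of Theorem \ref{thm:rate}(a) then gives $\|r_t^\infty\|^2/n\le\Gamma/(2\delta\tau^2)$ for all $t$. Since $\Gamma\ge1$ and $\tau\le T$, the $o(1)$ error is absorbed for large $m$. \qed

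\section{Proofs of the baseline and the lower bounds}

Suppose that $K$ has $M$ orthonormal eigenvectors $v$, each with eigenvalue at most $1/(4\tau)$ and with $\E(v^Ty)^2\ge V$. The initial output is centered and independent of $y$, so $\E(v^Tr_0)^2\ge V$. Bernoulli's inequality gives $(1-\eta\lambda/n)^{2t}\ge1-2\tau\lambda\ge1/2$ for these eigenvalues. Hence
\begin{equation}\label{eq:lower}
\E\Loss_t\ge\frac{MV}{2n}.
\end{equation}

\subsection{Proof of Theorems \ref{thm:baseline} and \ref{thm:depth}}

Take $\lfloor n/2\rfloor\ge n/3$ pairs of inputs in mutually orthogonal planes, with inner product $1-\Delta$ within each pair. Place any remaining input orthogonally to them. For each pair $\{i,i'\}$, the vector $(e_i-e_{i'})/\sqrt2$ is an eigenvector of $K$ with eigenvalue $1-k(1-\Delta)$. If the teacher has covariance $s$, then \eqref{eq:lower} gives
\begin{equation}\label{eq:pairs}
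\E\Loss_t\ge\tfrac16\big(1-s(1-\Delta)\big)\qquad\text{whenever }1-k(1-\Delta)\le\tfrac1{4\tau}.
\end{equation}

For Theorem \ref{thm:baseline}(b), take $s(\rho)=\rho$ and $\Delta=1/(4A\tau)$. For part (a), the initial output of the linear network has covariance $K$, and $\E yy^T\preceq2K$. So $\E\Loss_t\le3\max_{\lambda\ge0}\lambda\exp(-2\tau\lambda)\le1/\tau$.

For Theorem \ref{thm:depth}, the upper bound follows from Theorem \ref{thm:rate}(a) and $\E\Loss_t\le\E\Loss_0=2$. For the lower bound, Lemma \ref{lem:coef}(a) allows $\Delta=c/(L\tau)^2$ in \eqref{eq:pairs}. Then
\[
1-s(1-\Delta)\ge1-(1-\Delta)^{\omega^2}\ge\tfrac12\min\{1,\omega^2\Delta\}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:optimal}}

The teacher's contribution to $\E\Loss_t$ is continuous in the inputs. We may therefore use repeated inputs and perturb them afterwards.

Put $b=1-k(0)$ and $D=1/(6\tau)\le b/6$. Choose $\rho\in(0,1)$ with $1-k(\rho)=D$. Take $G=\lfloor n/3\rfloor$ triples $(u,u,u')$ with $\ip u{u'}=\rho$, in mutually orthogonal planes. Place any remaining inputs orthogonally to them.

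Let $\gamma\in\R^G$ be a unit vector with zero sum, and let $v\in\R^2$ be a unit vector. Consider the vector that equals $\gamma_h(v_1/\sqrt2,v_1/\sqrt2,v_2)$ on the $h$-th triple and vanishes elsewhere. On such vectors, $K$ acts by multiplying $v$ by
\[
\begin{pmatrix}2b&\sqrt2(b-D)\\ \sqrt2(b-D)&b\end{pmatrix}.
\]
In the basis $z=(\sqrt2,1)/\sqrt3$, $z'=(1,-\sqrt2)/\sqrt3$, this matrix is
\[
\begin{pmatrix}3b-4D/3&\sqrt2D/3\\ \sqrt2D/3&4D/3\end{pmatrix}.
\]
Its smaller eigenvalue satisfies $0\le\lambda\le4D/3\le1/(4\tau)$. For the corresponding unit eigenvector $v$,
\[
\frac{|\ip vz|}{|\ip v{z'}|}=\frac{\sqrt2D/3}{3b-4D/3-\lambda}\in\Big[\frac{\sqrt2D}9,\,1\Big].
\]
So $\ip vz^2\ge D^2/81$. The label variance in the associated direction is $\|\sqrt2v_1u+v_2u'\|^2$. Projecting on the bisector of $u$ and $u'$ shows that it is at least $3\ip vz^2(1+\rho)/2\ge D^2/54$. There are $G-1\ge n/8$ orthonormal choices of $\gamma$. Now apply \eqref{eq:lower}. \qed

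\section{Technical proofs}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:HQ}}

The claims about $H$ follow from $b_j\asymp j^{-3/2}$. Since $Q=2H-H^2$, we have $Q_j\le2H_j$, with equality for $j<2J$. Now let $j\ge2J$. Write
\[
Z(1-H)=\sqrt{1-\rho}-R,\qquad R(\rho)=\sum_{1\le h<J}b_h(1-\rho^h).
\]
When we square this identity, the terms $1-\rho$ and $R^2$ have degree less than $2J$. Only the cross term contributes in degree $j$, and
\[
Z^2Q_j=2\sum_{1\le h<J}b_h(b_{j-h}-b_j)\asymp j^{-5/2}\sum_{1\le h<J}hb_h\asymp J^{1/2}j^{-5/2}.
\]
Finally $Z^2\asymp1/J$ and $Q(1)=1$. \qed

\subsection{Proof of Lemma \ref{lem:pos}}

Let $D_{ii'}=1-H(\ip{u_i}{u_{i'}})$ and $M=T_0(\psi\xi)=z+T_0(\mu)$. Since $T_0(\xi)=0$, we have $\ip e\xi_H=\sum_i(1-\psi_i)\xi_i=-M$.

The matrix with entries
\[
\psi_i+\psi_{i'}-D_{ii'}=\sum_jH_j\ip{u_i^{\otimes j}-u_1^{\otimes j}}{u_{i'}^{\otimes j}-u_1^{\otimes j}}
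\]
is positive semidefinite. By the Schur product theorem, so is its entrywise square. Using $T_0(\xi)=0$ and $D_{ii'}^2=1-Q(\ip{u_i}{u_{i'}})$, we obtain
\[
0\le\sum_{i,i'}\xi_i\xi_{i'}\Big[(\psi_i+\psi_{i'})^2-2(\psi_i+\psi_{i'})D_{ii'}+D_{ii'}^2\Big]=2M^2+4\ip{\psi\xi}\xi_H-\|\xi\|_Q^2.
\]
Therefore
\[
\ip\mu\xi_H=\ip{\psi\xi}\xi_H+zM\ge\tfrac14\|\xi\|_Q^2-\tfrac12M^2+zM=\tfrac14\|\xi\|_Q^2+\tfrac12z^2-\tfrac12(M-z)^2.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:loc}}

The case $j=0$ is trivial, so let $1\le j<J$. By Lemma \ref{lem:HQ}, $F_h\le CF_{h+j}$ for all $h$. Write $u_i=p_iu_1+v_i$ with $v_i\perp u_1$. The binomial theorem gives
\[
\|T_j(\mu)\|^2=\sum_{l=0}^j\binom jl\Big\|\sum_i\mu_ip_i^{\,j-l}v_i^{\otimes l}\Big\|^2.
\]
The term $l=0$ is the squared component along $u_1^{\otimes j}$. Let $T_j^\perp$ denote the orthogonal component. We bound the two components separately.

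For $l\ge1$ we have $\binom jl\le\frac j{h+j}\binom{h+j}l$. Hence
\[
\|T_j^\perp(p^h\mu)\|^2\le\frac j{h+j}\|T_{h+j}(\mu)\|^2.
\]
Since $\chi=\sum_{h\ge J}F_hp^h\mu$, Jensen's inequality gives
\[
\|T_j^\perp(\chi)\|^2\le\frac jJ\sum_{h\ge J}F_h\|T_{h+j}(\mu)\|^2\le C\frac jJ\|\mu\|_F^2.
\]
Subtracting a multiple of $e$ does not change this component.

The component of $T_j(\chi-T_0(\chi)e)$ along $u_1^{\otimes j}$ equals
\[
\sum_i\chi_i(p_i^j-1)=\sum_{h\ge J}(F_{h-j}-F_h)\ip{T_h(\mu)}{u_1^{\otimes h}}.
\]
Use Cauchy--Schwarz and $|F_{h-j}-F_h|\le CF_h$. The square of this component is at most
\[
C\|\mu\|_F^2\sum_h|F_{h-j}-F_h|\le Cj\,V(F)\,\|\mu\|_F^2,\qquad V(F):=\sum_h|F_{h-1}-F_h|.
\]
The coefficients of $H$ decrease from degree $J$ on, so $V(H)=2H_J\le C/J$. Multiplication by a profile does not increase $V$, so $V(Q)\le3V(H)$. \qed

\subsection{Proof of Lemma \ref{lem:coef}}

Define $F(\cos\theta)=\cos g(\theta)$, and put $\rho_0=(1+\rho)/2$. Then $F(0)=1/\pi$ and $F'(z)=\frac12+\frac1\pi\arcsin z$. So $F$ and $F'$ are profiles, and $F'(\cos\theta)=1-\theta/\pi$. Write $F^{\circ l}$ for the $l$-fold composition. By the chain rule,
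\begin{equation}\label{eq:chain}
\Sigma_L(\rho)=F^{\circ L}(\rho_0),\qquad (L+1)k_L(\rho)=\sum_{l=0}^LF^{\circ l}(\rho_0)\,\big(F^{\circ(L-l)}\big)'\big(F^{\circ l}(\rho_0)\big).
\end{equation}
Thus $k_L$ is a profile in $\rho_0$, and hence in $\rho$.

From $1-\cos g(\theta)=\frac{\theta^2}2\big(1-\frac{2\theta}{3\pi}+O(\theta^2)\big)$, the function $g$ extends analytically to a complex neighborhood of $0$, with
\begin{equation}\label{eq:g}
g(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3).
\end{equation}
Also $0<g(\theta)<\theta$ on $(0,\pi/2]$, because $\sin\theta>\theta\cos\theta$ there.

\paragraph{Part (a).} The series $F'$ has infinitely many positive coefficients. So all coefficients of $F'(\rho_0)$, as a series in $\rho$, are positive. This series is a factor of the term $l=0$ in \eqref{eq:k}, and the other factors have positive constant terms. Hence every $a_j>0$.

At $\rho=0$ we have $\theta_0=\pi/3$. Since $g(\theta)\le\theta-c\theta^2$ on $[0,\pi/3]$, we get $\theta_l\le C/(l+1)$. Each term of \eqref{eq:k} with $l\ge L/2$ is then at least $c$. Thus $a_0=k_L(0)\ge c$.

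For $\rho\in[-1,1]$, each term of \eqref{eq:k} is at least $\cos\theta_0\,(1-\theta_0/\pi)^L\ge1-CL\theta_0$. The last claim follows from
\[
\theta_0=2\arcsin(\zeta/2),\qquad \zeta:=\sqrt{1-\rho}.
\]

\paragraph{Part (b).} We use the transfer theorem \cite[Theorem VI.3]{fs} in the following form. Let
\[
\Omega=\{\rho\ne1:\ |\rho|<1+\epsilon,\ |\arg(1-\rho)|<0.6\pi\}.
\]
If $G$ is analytic on $\Omega$ and $|G(\rho)|\le A|1-\rho|^{3/2}$ there, then its coefficients satisfy $|G_j|\le C_\epsilon Aj^{-5/2}$ for $j\ge1$. The constant depends only on $\epsilon$, since the proof bounds Cauchy's integral over a contour that does not depend on $G$.

We first show that $k_L$ is analytic and bounded by $2$ on one such domain, for all $L$. By \eqref{eq:g},
\[
\frac1{g(\theta)}=\frac1\theta+\frac1{3\pi}+O(\theta).
\]
So for a large absolute constant $R$, the map $g$ preserves the set
\[
\{\theta\ne0:\ |\arg\theta|\le\pi/3,\ \operatorname{Re}(1/\theta)\ge R\}.
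\]
On this set $|1-\theta/\pi|\le1$ and $|\cos\theta|\le2$. The set contains $\theta_0$ whenever $0<|\zeta|<c$ and $|\arg\zeta|<0.3\pi$. For these $\zeta$, formula \eqref{eq:k} is analytic and $|k_L|\le2$. As a profile in $\rho_0$, the function $k_L$ is also analytic and bounded by $1$ on the disc $|1+\rho|<2$. This disc contains the closed unit disc except for the point $1$. The two continuations agree on their overlap by the identity theorem. Together they cover $\Omega$ for a small absolute $\epsilon$.

Next consider the full disc $|\zeta|\le c/L$. We have $|g(\theta)|\le|\theta|(1+|\theta|)$ near $0$, so induction gives $|\theta_l|\le4c/L$ for all $l\le L$ when $c$ is small. Hence \eqref{eq:k} is analytic in $\zeta$ and bounded by $C$ on this disc. Its derivative at $\zeta=0$ is
\[
-\frac1{L+1}\sum_{l=0}^L\frac{L-l}\pi=-\beta.
\]
By Cauchy's estimates, there is $\beta'$ with $|\beta'|\le CL^2$ such that
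\[
G:=k_L-1+\beta\zeta-\beta'\zeta^2
\]
satisfies $|G|\le CL^3|\zeta|^3$ for $|\zeta|\le c/(2L)$. On the rest of $\Omega$, each of the four terms of $G$ obeys such a bound separately. For $j\ge2$ we have $G_j=a_j-\beta b_j$, so the transfer theorem proves the claim. The case $j=1$ is immediate.

\paragraph{Part (c).} Let $\sigma_j$ be the coefficients of $\Sigma_L$. For any profile $U$, the series $zU'(z)-U(z)+U(0)$ has nonnegative coefficients. Take $U=F^{\circ(L-l)}$ and substitute $z=F^{\circ l}(\rho_0)$. It follows that each term of the sum in \eqref{eq:chain} has $j$-th coefficient at least $\sigma_j$, for $j\ge1$. So $\sigma_j\le a_j$ for $j\ge1$.

The term $l=0$ equals $(1+\rho)\Sigma_L'(\rho)$. Hence $j\sigma_j\le(L+1)a_j\le2L^2a_j$. Finally, $\sigma_0\le1\le Ca_0$ by part (a). \qed

\end{document}
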